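\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{The Value of Memory in Signal-Adaptive Trading with Temporary and Transient Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under linear temporary and transient price impact with quadratic inventory penalties, the optimal response to a price signal depends on the trader's inventory and on the price distortion left by her past trades. We ask how much is lost by keeping track of less. In the finite-horizon liquidation model of Neuman and Vo\ss, we show that for every signal of square-integrable total variation, an explicit rule using only the current inventory and current forecasts earns at least half of the optimal gain over static trading. This holds whenever the terminal penalty is at least the running penalty divided by the resilience rate. For smaller terminal penalties we obtain one quarter. On an infinite horizon, with $n$ exponentially decaying impact components, a rule with $m\le n+1$ state variables earns at least the fraction $m/(n+1)$. The constants $1/2$ and $m/(n+1)$ are the best possible, uniformly over markets and signals, for rules that are linear in the stored state with deterministic, possibly time-dependent, coefficients.
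\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 91G80, 93B11
\item[JEL Classification:] C61, G11
\item[Keywords:] optimal liquidation, transient price impact, predictive signals, limited memory, controller reduction
\end{description}

\section{Introduction}

A large trader moves prices in two ways. Temporary impact, as in Almgren and Chriss~\cite{AC}, affects only the order being executed. Transient impact, as in Obizhaeva and Wang~\cite{OW}, fades gradually and therefore also affects later orders.

The distinction matters for the way a price predictor is used. With temporary impact alone, the optimal trading rate is a function of the current inventory and the current forecasts; see Cartea and Jaimungal~\cite{CJ} and Belak, Muhle-Karbe and Ou~\cite{BMO}. With transient impact, Lehalle and Neuman~\cite{LN} found the best static strategy, and Bellani et al.~\cite{BBDN} showed that updating it can pay substantially. Neuman and Vo\ss~\cite{NV} solved the fully adaptive problem with both kinds of impact. Their feedback law has a second state variable, the price distortion, through which it depends on the whole trading history. They single this out as a difference from the purely temporary case. An impact kernel made of $n$ exponentials leads to $n+1$ state variables, and the general propagators of Abi Jaber and Neuman~\cite{AN} lead to infinitely many.

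In this paper we ask what these additional variables are worth. Suppose that the trader has access to all current forecasts but can carry only $m$ numbers through time, her inventory being one of them. What fraction of the gain from adaptive trading can she secure, whatever the signal?

Our first result concerns the model of~\cite{NV}. We split the adaptive part of the optimal inventory into a slow and a fast component. Each can be traded on its own, with no knowledge of the other or of the distortion. If the terminal penalty $\varrho$, the running penalty $\phi$ and the resilience $\rho$ satisfy $\varrho\ge\phi/\rho$, then the gains of the two components add up to at least the optimal gain. One of them therefore earns half. This condition covers the regime in which a large $\varrho$ enforces liquidation. For $\varrho<\phi/\rho$ we prove only the fraction one quarter.

Our second result treats $n$ exponentials on an infinite horizon, where $m$ variables secure the fraction $m/(n+1)$. Our third result shows that neither $1/2$ nor $m/(n+1)$ can be improved by rules that are linear in the stored state. In the worst case, each of the $n+1$ state variables is thus worth an equal share of the gain. The guarantees require no Markov, Gaussian or stationarity property of the signal.

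The closest earlier work describes the structure of the optimum in stationary portfolio choice. G\^arleanu and Pedersen~\cite{GP} solved that problem with one exponential. Smerlak~\cite{Sm} treats general stationary signals by Wiener--Hopf factorization. He writes the solution of~\cite{GP} as a positive combination of two moving averages, and notes that under power-law impact no finite-dimensional time-invariant linear system reproduces the optimum exactly. Our infinite-horizon decomposition is the same factorization with more poles, and we claim no novelty for it. What is new, to our knowledge, is the sharp price of discarding components, together with a finite-horizon decomposition that has the same guarantee. On a finite horizon the Fourier argument is unavailable, and we rely instead on a Hardy-type inequality for a particular pair of solutions of the Euler--Lagrange equation.

Our results also relate to work on approximate models. Hey et al.~\cite{Hey} compute the cost of using the wrong impact decay or concavity. Abi Jaber et al.~\cite{ABDNT} prove stability of the optimizer under approximation of the kernel. In control theory, modal truncation is a standard way to reduce the order of a controller, and Ren et al.~\cite{Ren} bound its cost by treating the discarded part as a perturbation. Our constants do not depend on the system, and the discarded part need not be small. The rank argument behind our sharpness result is classical in model reduction; see Glover~\cite{Gl}.

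Section~\ref{sec:setup} introduces the model and the limited-memory rules. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ill}. All proofs of the theorems are in Section~\ref{sec:proofs}.

\section{Model setup and problem formulation}\label{sec:setup}

Fix a horizon $T\in(0,\infty]$ and a filtered probability space satisfying the usual conditions. We write $\E_t$ for conditional expectation given $\mathcal F_t$. A \emph{signal} is a predictable c\`adl\`ag process $A$ with $A_0=0$ and
\begin{equation}\label{signal}
\E\Big[\Big(\int_0^T|dA_t|\Big)^2\Big]<\infty .
\end{equation}
It represents the finite-variation part of the unaffected price.

Let $n\ge1$ and $0<\rho_1<\dots<\rho_n$. A selling rate $u$ produces the inventory and distortions
\[
X^u_t=q-\int_0^tu_s\,ds,\qquad
Y^{u,j}_t=e^{-\rho_jt}y_j+\int_0^te^{-\rho_j(t-s)}u_s\,ds\quad(1\le j\le n),
\]
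where $q$ and the $y_j$ are real constants. The set $\mathcal A$ of admissible rates consists of the progressively measurable $u$ with $\E\int_0^T(u_t^2+(X^u_t)^2)\,dt<\infty$. Given $\lambda,\phi,\kappa_1,\dots,\kappa_n>0$ and $\varrho\ge0$, the trader maximizes
\begin{equation}\label{J}
J(u)=\E\Big[\int_0^TX^u_t\,dA_t-\int_0^T\Big(\lambda u_t^2+\sum_{j=1}^n\kappa_jY^{u,j}_tu_t+\phi(X^u_t)^2\Big)dt-\varrho(X^u_T)^2\Big].
\end{equation}
Here and below, terminal terms are omitted if $T=\infty$. For $n=1$ we write $\kappa,\rho$ for $\kappa_1,\rho_1$. If also $T<\infty$, integration by parts identifies~\eqref{J} with the functional of~\cite{NV} up to an additive constant, our $\kappa$ being their $\kappa\gamma$.

The functional $J$ is continuous, strictly concave and coercive; see~\eqref{C2} below. It therefore has a unique maximizer $\hat u$ in $\mathcal A$, and a unique maximizer $\bar u$ among deterministic rates. We measure performance by the \emph{gain over static trading},
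\[
G(u)=J(u)-J(\bar u).
\]

The \emph{current forecasts} at time $t$ are the random variables $\E_t\int_{(t,T]}f\,dA$, with $f$ bounded, deterministic and Borel. Let $\mathcal I_t$ be the $\sigma$-field generated by them and the null sets. If $dA_t=I_t\,dt$ for an $(\mathcal F_t)$-Markov process $I$, these forecasts are functions of $I_t$.

\begin{definition}\label{def:mem}
A rate $u\in\mathcal A$ belongs to $\mathcal A_m$ if $X^u$ is the first coordinate of an $\R^m$-valued process $M$ with deterministic initial value and
\[
dM_t=\big(B(t)M_t+g_t\big)\,dt .
\]
Here $B$ is a deterministic measurable matrix function, locally bounded on $[0,T)$. The process $g$ is progressively measurable with locally integrable paths, and $g_t$ is $\mathcal I_t$-measurable for each $t$.
\end{definition}

Our problem is to compare $\sup_{u\in\mathcal A_m}G(u)$ with $G(\hat u)$.

\begin{remark}
\begin{enumerate}
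\item A rate in $\mathcal A_1$ is a deterministic multiple of the current inventory plus a function of the current forecasts. The optimal rates of~\cite{CJ,BMO} have this form. The optimal rate of~\cite{NV} belongs to $\mathcal A_2$, with $M=(X,Y)$.
\item Among deterministic benchmarks, $\bar u$ is the most demanding. If $G(u)\ge c\,G(\hat u)$ with $c\le1$, the same inequality holds for gains over any other deterministic strategy, such as the one that ignores the signal.
\end{enumerate}
\end{remark}

\section{Main results}\label{sec:main}

Both of our constructions start from deterministic kernels
\begin{equation}\label{kernels}
U_i(t,s)=x_i(t)\,p_i(s)\quad(s\le t,\ 0\le i\le n),\qquad U=U_0+\dots+U_n,
\end{equation}
with $x_i>0$, which do not depend on the signal. Given these, set
\begin{equation}\label{zeta}
\zeta_t=\frac12\,(\E_t-\E)\Big[\int_{(t,T]}U(s,t)\,dA_s\Big],\qquad
\xi^i_t=\int_0^tU_i(t,s)\,\zeta_s\,ds,
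\end{equation}
taking the optional version of $\zeta$. Each component obeys its own scalar equation,
\begin{equation}\label{scalar}
d\xi^i_t=\Big(\frac{x_i'(t)}{x_i(t)}\,\xi^i_t+x_i(t)p_i(t)\,\zeta_t\Big)dt .
\end{equation}
For $S\subset\{0,\dots,n\}$, let $u^S$ be the rate whose inventory is $X^{\bar u}+\sum_{i\in S}\xi^i$.

We begin with $T<\infty$ and $n=1$. Measuring time in units of $1/\rho$ and dividing $J$ by $\lambda\rho$ reduces the problem to $\lambda=\rho=1$. This replaces $(\kappa,\phi,\varrho)$ by $(\kappa/(\lambda\rho),\phi/(\lambda\rho^2),\varrho/(\lambda\rho))$. In these units define $0<\nu<1<\mu$ by
\[
\nu^2+\mu^2=1+\kappa+\phi,\qquad\nu^2\mu^2=\phi,
\]
and put
\[
a=1-\nu^2,\qquad b=\mu^2-1,\qquad\delta=\varrho-\phi .
\]
Then $ab=\kappa$, and the condition $\varrho\ge\phi/\rho$ becomes $\delta\ge0$.

A prime denotes differentiation in $t$, and a dot denotes differentiation in the remaining time $\tau=T-t$. Let $k_0$ and $k_1=-K$ be determined by
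\begin{align}
\ddot k_0&=\nu^2k_0+V,& V&=a\delta e^{-\mu\tau},\label{slow}\\
\ddot K&=\mu^2K+F,& F&=\cosh(\nu\tau)+\frac{\delta+\nu^2}{\nu}\sinh(\nu\tau),\label{fast}
\end{align}
with the following values at $\tau=0$:
\begin{equation}\label{data}
k_0=a\mu^2+\mu+\varrho,\qquad\dot k_0=\mu\nu^2+\varrho,\qquad K=0,\qquad\dot K=1 .
\end{equation}
Both are linear combinations of $e^{\pm\nu\tau}$ and $e^{\pm\mu\tau}$. The slow kernel $U_0$ and the fast kernel $U_1$ are given by~\eqref{kernels} with
\begin{equation}\label{modes}
\begin{gathered}
x_i=k_i-\ddot k_i,\qquad z_i=k_i+\dot k_i,\qquad
\alpha=\frac{x_0}{z_0},\qquad\beta=-\frac{x_1}{z_1},\\
p_0=\frac1{(\alpha+\beta)z_0},\qquad p_1=-\frac1{(\alpha+\beta)z_1}.
\end{gathered}
\end{equation}
Lemma~\ref{lem:modes} shows that $x_i,p_i,\alpha,\beta$ are well defined and positive for all parameter values.

\begin{theorem}\label{thm:finite}
Let $T<\infty$ and $n=1$. For every signal, $u^{\{0\}}$ and $u^{\{1\}}$ belong to $\mathcal A_1$, and $u^{\{0,1\}}=\hat u$.
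\begin{itemize}
\item[(i)] If $\varrho\ge\phi/\rho$, then
\[
G(u^{\{0\}})+G(u^{\{1\}})\ge G(\hat u).
\]
In particular, one of these two rules earns at least $\frac12G(\hat u)$.
\item[(ii)] For every $\varrho\ge0$, one of the two rules $\frac12(\bar u+u^{\{i\}})\in\mathcal A_1$ earns at least $\frac14G(\hat u)$.
\end{itemize}
\end{theorem}

Next let $T=\infty$, with $n$ arbitrary and the original units. We will see that
\begin{equation}\label{Q}
Q(\omega)=\phi+\lambda\omega^2+\sum_{j=1}^n\frac{\kappa_j\rho_j\,\omega^2}{\omega^2+\rho_j^2}
\end{equation}
vanishes at $\omega^2=-\nu_i^2$, where $0<\nu_0<\rho_1<\nu_1<\dots<\rho_n<\nu_n$. In this case we take
\begin{equation}\label{infkernels}
U_i(t,s)=c_ie^{-\nu_i(t-s)},\qquad
c_i=\frac{\prod_j(\rho_j-\nu_i)}{\sqrt\lambda\,\prod_{l\ne i}(\nu_l-\nu_i)} .
\end{equation}

\begin{theorem}\label{thm:infinite}
Let $T=\infty$ and $1\le m\le n+1$. For every signal, each $u^S$ with $|S|=m$ belongs to $\mathcal A_m$, and
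\begin{equation}\label{average}
\binom{n+1}{m}^{-1}\sum_{|S|=m}G(u^S)\ \ge\ \frac m{n+1}\,G(\hat u).
\end{equation}
In particular, one of these rules earns at least the fraction $m/(n+1)$ of $G(\hat u)$.
\end{theorem}

The constants in Theorem~\ref{thm:finite}(i) and Theorem~\ref{thm:infinite} are optimal in the following sense.

\begin{theorem}\label{thm:sharp}
Let $1\le m\le n$ and $\varepsilon>0$. There exist parameters $\lambda,\phi,(\kappa_j,\rho_j)_{j\le n}$, a time $r$, and a signal on a finite probability space such that, for every $T\in[2r,\infty]$ and every $\varrho\ge0$, we have $G(\hat u)>0$ and
\[
\sup_{u\in\mathcal A_m}G(u)\le\Big(\frac m{n+1}+\varepsilon\Big)G(\hat u).
\]
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The best set $S$ depends on the signal. Drawing $S$ uniformly at the start, independently of everything else, attains the guarantees of Theorems~\ref{thm:finite}(i) and~\ref{thm:infinite} in expectation for all signals at once.
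\item Theorem~\ref{thm:sharp} allows the rule to be tailored to the signal and to depend nonlinearly on the forecasts. Letting $n\to\infty$ shows that no fixed class $\mathcal A_m$ secures a positive fraction for all completely monotone kernels and all signals. The theorem does not cover rules that are nonlinear in the stored state.
\item We do not know whether $1/2$ remains valid for $\varrho<\phi/\rho$, nor whether $m/(n+1)$ is valid on a finite horizon when $n\ge2$.
\end{enumerate}
\end{remark}

\section{Illustration}\label{sec:ill}

Let $T=\infty$, $n=1$ and $dA_t=I_t\,dt$, where
\[
dI_t=-\vartheta I_t\,dt+\sigma\mathbf 1_{\{t\le T_0\}}\,dW_t,
\]
with $I_0$ deterministic and $\vartheta,\sigma,T_0>0$. The noise is switched off at $T_0$ so that~\eqref{signal} holds. Then $\zeta$ is a constant multiple of $I-\E I$, and its expected energy spectrum is proportional to the Cauchy density $\vartheta/(\pi(\omega^2+\vartheta^2))$. Write $\langle\cdot\rangle$ for integration against this density.

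By Lemma~\ref{lem:reduction} and Section~\ref{sec:inf}, the best constant multiple of $\xi^i$ earns the following fraction of $G(\hat u)$:
\[
\Big\langle\frac{\mathrm i\omega+\nu_{1-i}}{\mathrm i\omega+\rho}\Big\rangle^2\Big/
\Big\langle\frac{\omega^2+\nu_{1-i}^2}{\omega^2+\rho^2}\Big\rangle
=\frac{\rho\,(\vartheta+\nu_{1-i})^2}{(\vartheta+\rho)(\rho\vartheta+\nu_{1-i}^2)} .
\]
The values $\kappa=\rho=1$, $\lambda=0.5$ and $\phi=0.1$ used in~\cite{NV} give $\nu_0\approx0.253$, $\nu_1\approx1.771$ and the fractions below.
\begin{center}
\begin{tabular}{c|ccc}
 & $\vartheta=0.1$ & $\vartheta=1$ & $\vartheta=10$\\\hline
slow rule & 0.98 & 0.93 & 0.96\\
fast rule & 0.69 & 0.74 & 0.95
\end{tabular}
\end{center}
For these parameters, tracking the distortion adds little. The picture changes when transient impact dominates. As $\lambda,\phi\to0$, the two fractions tend to $\rho/(\rho+\vartheta)$ and $\vartheta/(\rho+\vartheta)$. Both equal $1/2$ when the signal and the impact decay at the same rate.

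\section{Proofs}\label{sec:proofs}

\subsection{Reduction to a deterministic inequality}

Let $\mathcal H=\{\xi\in H^1(0,T):\xi(0)=0\}$. For $\xi\in\mathcal H$, let $\eta_j'=-\rho_j\eta_j+\xi'$ with $\eta_j(0)=0$, and put
\begin{align}
C(\xi)&=\int_0^T\Big(\lambda\xi'^2+\phi\xi^2+\sum_j\kappa_j\eta_j\xi'\Big)dt+\varrho\,\xi(T)^2\label{C1}\\
&=\int_0^T\Big(\lambda\xi'^2+\phi\xi^2+\sum_j\kappa_j\rho_j\eta_j^2\Big)dt+\varrho\,\xi(T)^2+\frac12\sum_j\kappa_j\eta_j(T)^2.\label{C2}
\end{align}
Thus $\sqrt C$ is a Hilbert norm equivalent to the $H^1$ norm. We write $C(\cdot,\cdot)$ for its inner product and $\|\cdot\|$ for the norm of $L^2(0,T)$.

For $u\in\mathcal A$, set $\xi=X^u-\E X^u$ and expand the costs in~\eqref{J} around $\E X^u$. The term linear in $\xi$ has mean zero, so
\begin{equation}\label{center}
J(u)=J(\E u)+\E\Big[\int_0^T\xi_t\,dA_t-C(\xi)\Big].
\end{equation}
The mean and the centered part of the inventory can therefore be optimized separately.

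\begin{lemma}\label{lem:reduction}
Suppose that the kernels~\eqref{kernels} are bounded and continuous, with $x_i\in C^1$ positive and $\sup_t\int_0^tU_i(t,s)^2ds<\infty$, and that they define bounded Volterra operators $U_i:L^2(0,T)\to\mathcal H$. Suppose also that $U$ is bijective, has a causal inverse, and satisfies $C(Ue)=\|e\|^2$. Put $\hat\xi=\sum_i\xi^i$.

Then $u^S\in\mathcal A_{|S|}$ for $S\neq\emptyset$, and $X^{\hat u}=X^{\bar u}+\hat\xi$. Every admissible $u$ with $X^u=X^{\bar u}+\xi$ and $\E\xi=0$ satisfies
\begin{equation}\label{loss}
G(u)=\E C(\hat\xi)-\E C(\xi-\hat\xi).
\end{equation}
If moreover
\begin{equation}\label{key}
\sum_{i=0}^nC(U_ie)\le\|e\|^2\qquad\text{for all }e\in L^2(0,T),
\end{equation}
then~\eqref{average} holds for $1\le m\le n+1$.
\end{lemma}

\begin{proof}
By the inequalities of Minkowski and Jensen and by~\eqref{signal}, we have $\E\|\zeta\|^2<\infty$. Hence each $u^S$ is admissible. The variable $\zeta_t$ is $\mathcal I_t$-measurable. Take for $M$ the inventory of $u^S$ together with all but one of the $\xi^i$, $i\in S$. Then~\eqref{scalar} shows that $u^S\in\mathcal A_{|S|}$.

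A centered admissible $\xi$ equals $Ue$ for a centered, progressively measurable, square-integrable $e$. Fubini's theorem and optional projection give
\[
\E\Big[\int_0^T\xi\,dA-C(\xi)\Big]=\E\int_0^T(2e_t\zeta_t-e_t^2)\,dt=\E\|\zeta\|^2-\E\|e-\zeta\|^2 .
\]
Together with~\eqref{center}, this proves~\eqref{loss} and identifies $\hat u$. In particular $G(\hat u)=\E C(\hat\xi)$.

Now assume~\eqref{key}, so that $\Delta=\sum_i\E C(\xi^i)\le G(\hat u)$. Let $S$ be a uniformly chosen set of size $m$. A given index lies outside $S$ with probability $\pi_1=1-m/(n+1)$. Two given distinct indices both lie outside $S$ with a probability $\pi_2\le\pi_1$. By~\eqref{loss}, the average of $G(\hat u)-G(u^S)=\E C(\sum_{i\notin S}\xi^i)$ equals
\[
\pi_1\Delta+\pi_2\big(G(\hat u)-\Delta\big)\le\pi_1G(\hat u).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

We work with $\lambda=\rho=1$ and write $\bar z_i=k_i-\dot k_i$. For a function $f$, the notation $f(T)$ means its value at $t=T$, that is, at $\tau=0$.

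\begin{lemma}\label{lem:modes}
Let $\varrho\ge0$. Both triples $(x,z,\bar z)=(x_i,z_i,\bar z_i)$ satisfy
\begin{gather}
z'=x-z,\qquad\bar z'=\bar z-x,\qquad x''=(\phi+\kappa)x-\frac\kappa2(z+\bar z),\label{EL}\\
\bar z=x\quad\text{and}\quad x'=-\varrho x-\frac\kappa2(x-z)\quad\text{at }t=T.\label{TC}
\end{gather}
On $[0,T]$, the functions $k_0,\dot k_0,x_0,\dot K,x_1$ are positive and $K\ge0$. Consequently $z_0>0>z_1$ and $\alpha,\beta>0$.
\end{lemma}

\begin{proof}
The first two equations in~\eqref{EL} follow from the definitions. Since $z+\bar z=2k$, the third is equivalent to $(\partial_\tau^2-\nu^2)(\partial_\tau^2-\mu^2)k=0$, which holds by~\eqref{slow} and~\eqref{fast}.

The conditions~\eqref{TC} are equivalent to $\ddot k=\dot k$ and $\dot x+\kappa\dot k=\varrho x$ at $\tau=0$. To check them, note that
\begin{equation}\label{xs}
x_0=ak_0-V,\qquad x_1=bK+F .
\end{equation}
At $\tau=0$, the values~\eqref{data} give $\ddot k_0=\mu\nu^2+\varrho=\dot k_0$ and $x_0=a\mu(\mu+1)$. They also give
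\[
\dot x_0+\kappa\dot k_0=a\mu^2\dot k_0+\mu V=\varrho\,a\mu(\mu+1).
\]
Likewise $\ddot K=\dot K=x_1=1$ and $\dot x_1=b+\delta+\nu^2=\kappa+\varrho$ at $\tau=0$. This proves~\eqref{TC}.

The function $f=\dot k_0+\mu k_0$ solves $\ddot f=\nu^2f$. At $\tau=0$ we have $f>0$ and $\dot f=(1+\mu)\dot k_0>0$, so $f$ and $\dot f$ stay positive. The operator $\partial_\tau+\mu$ maps $k_0,\dot k_0,x_0$ to $f,\dot f,af$ respectively. These three functions start positive and therefore remain so.

Finally, $\ddot K=K+x_1$ and $\ddot x_1=(\phi+\kappa)x_1+\kappa K$. This system has nonnegative coefficients and nonnegative data at $\tau=0$. Hence $K\ge0$, $\dot K\ge1$ and $x_1\ge1$.
\end{proof}

The next identity is a version of the classical Jacobi--Picone transformation of a quadratic functional. Let $\theta_0,\theta_1\in\mathcal H$. For a pair of functions $f=(f_0,f_1)$ write
\[
[f]=f_0\theta_0+f_1\theta_1,\qquad\{f\}=f_0\theta_0'+f_1\theta_1',
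\]
so that $[f]'=[f']+\{f\}$.

\begin{lemma}\label{lem:picone}
Let $D'=-D+\{z\}$ with $D=0$ at $t=0$. Then
\[
C([x])=\int_0^T\big(\{x\}^2+\kappa\{\bar z\}D\big)\,dt .
\]
\end{lemma}

\begin{proof}
The quantity $x_0x_1'-x_0'x_1+\frac\kappa2(z_0\bar z_1-\bar z_0z_1)$ is constant by~\eqref{EL}, and it vanishes at $T$ by~\eqref{TC}. Therefore
\begin{equation}\label{lagr}
[x]\{x'\}+\frac\kappa2[z]\{\bar z\}=[x']\{x\}+\frac\kappa2[\bar z]\{z\}.
\end{equation}
Put $\xi=[x]$. Its distortion is $\eta=[x]-[z]+D$, because this function vanishes at $t=0$ and solves $\eta'=-\eta+\xi'$. Define
\[
\Sigma_0=[x][x']+\frac\kappa2[z]\big([\bar z]-[z]\big),\qquad
\Sigma_1=\kappa D\big([z]-[\bar z]\big)-\frac\kappa2D^2 .
\]
Differentiating with the help of~\eqref{EL} and~\eqref{lagr} gives
\begin{align*}
\Sigma_0'&=[x']^2+2[x']\{x\}+\phi[x]^2+\kappa\big([x]-[z]\big)^2+\kappa\{z\}\big([\bar z]-[z]\big),\\
\Sigma_1'&=\kappa\{z\}\big([z]-[\bar z]\big)+2\kappa D\big([x]-[z]\big)+\kappa D^2-\kappa\{\bar z\}D .
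\end{align*}
Adding these,
\[
(\Sigma_0+\Sigma_1)'=\xi'^2+\phi\xi^2+\kappa\eta^2-\{x\}^2-\kappa\{\bar z\}D .
\]
The sum $\Sigma_0+\Sigma_1$ vanishes at $t=0$. By~\eqref{TC} it equals $-\varrho\xi^2-\frac\kappa2\eta^2$ at $t=T$. Integrating and using~\eqref{C2} proves the claim.
\end{proof}

Given $e\in L^2(0,T)$, put $w=e/(\alpha+\beta)$, and choose $\theta_0'=w/z_0$ and $\theta_1'=-w/z_1$. Then $U_ie=x_i\theta_i$, $\{z\}=0$ and $\{x\}=e$. Lemma~\ref{lem:picone} gives $C(Ue)=\|e\|^2$. Since $U(t,t)=1$, differentiating $Ue=\xi$ yields a Volterra equation of the second kind for $e$, with a smooth kernel. So $U$ is bijective with a causal inverse, and Lemma~\ref{lem:reduction} applies. This proves the first assertion of the theorem.

We now compute the cost of each component. From here on, $D$ denotes the solution of $D'=-D+w$ that vanishes at $t=0$. Set
\[
L=\frac{k_0}{z_0}\in(0,1),\qquad\ell=\frac{k_1}{z_1}=\frac K{K+\dot K}\ge0,\qquad h_i=\frac{\bar z_i}{z_i}.
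\]
Applying Lemma~\ref{lem:picone} with one of the $\theta_i$ replaced by zero gives
\[
C(U_0e)=\int_0^T(\alpha^2w^2+\kappa h_0wD)\,dt,\qquad
C(U_1e)=\int_0^T(\beta^2w^2+\kappa h_1wD)\,dt .
\]
Because $wD=\frac12(D^2)'+D^2$, every $f\in C^1$ satisfies
\begin{equation}\label{parts}
\int_0^TfwD\,dt=\frac12f(T)D(T)^2+\int_0^T\Big(f+\frac12\dot f\Big)D^2\,dt .
\end{equation}
By~\eqref{EL}, $h_i+\frac12\dot h_i=x_ik_i/z_i^2$. Moreover $h_0(T)=\alpha(T)$ and $h_1(T)=-1$. Hence
\begin{align}
C(U_0e)&=\int_0^T(\alpha^2w^2+\kappa\alpha LD^2)\,dt+\frac\kappa2\alpha(T)D(T)^2,\label{c0}\\
C(U_1e)&=\int_0^T(\beta^2w^2-\kappa\beta\ell D^2)\,dt-\frac\kappa2D(T)^2.\label{c1}
\end{align}

The condition on the terminal penalty enters only through the next lemma.

\begin{lemma}\label{lem:signs}
Let $\delta\ge0$ and put $\gamma=\alpha/a$. Then
\[
\alpha<1,\qquad\dot\gamma+\gamma\ge\alpha L,\qquad\beta\ge b\ell,\qquad\dot\ell\ge0 .
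\]
\end{lemma}

\begin{proof}
Here $V\ge0$ and $F>0$. Put $d=V/z_0\ge0$. By~\eqref{xs}, $\alpha=aL-d<1$. Using $\dot x_0=a\dot k_0+\mu V$ and $\dot z_0=z_0-x_0$, we find
\[
\dot\alpha+\alpha=\alpha^2+a(1-L)+\mu d .
\]
Since $\alpha^2=a\alpha L-\alpha d$, it follows that
\[
a(\dot\gamma+\gamma-\alpha L)=a(1-L)+(\mu-\alpha)d\ge0 .
\]
Next, $\beta=(bK+F)/(K+\dot K)\ge b\ell$.

Finally, $\dot\ell=W/(K+\dot K)^2$ with $W=\dot K^2-K\ddot K$. From~\eqref{fast},
\[
\dot W=\dot KF-K\dot F,\qquad\ddot W=\big((\mu^2-\nu^2)K+F\big)F\ge0 .
\]
As $W=\dot W=1$ at $\tau=0$, we conclude that $W>0$.
\end{proof}

\noindent\textbf{Proof of part (i).} By Lemma~\ref{lem:reduction} with $m=n=1$, it suffices to prove~\eqref{key}. Using~\eqref{c0}, \eqref{c1} and $\alpha(T)<1$, we have
\[
\frac12\Big(\|e\|^2-C(U_0e)-C(U_1e)\Big)\ge\int_0^T\Big(\alpha\beta w^2+\frac\kappa2(\beta\ell-\alpha L)D^2\Big)dt .
\]
Lemma~\ref{lem:signs} gives $\alpha\beta\ge\alpha b\ell=\kappa\gamma\ell\ge0$, and therefore
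\[
\alpha\beta w^2\ge\kappa\gamma\ell\,(2wD-D^2).
\]
Apply~\eqref{parts} with $f=\gamma\ell$, which vanishes at $t=T$. The integral above is then at least $\kappa\int_0^T\Lambda D^2dt$, where
\[
\Lambda=\ell(\dot\gamma+\gamma)+\gamma\dot\ell+\frac12(\beta\ell-\alpha L).
\]
The relations $\dot k_1=z_1-k_1$ and $\dot z_1=z_1-x_1$ yield $2\ell+\dot\ell+\beta\ell=1$. Multiplying the term $-\frac12\alpha L$ by this expression for $1$, we obtain
\[
\Lambda=\ell\,(\dot\gamma+\gamma-\alpha L)+\dot\ell\,\Big(\gamma-\frac12\alpha L\Big)+\frac12\beta\ell\,(1-\alpha L).
\]
All three terms are nonnegative, by Lemma~\ref{lem:signs} and because $\gamma\ge\alpha$ and $L<1$. This proves~\eqref{key}. \qed

\medskip\noindent\textbf{Proof of part (ii).} For every $\varrho\ge0$, formula~\eqref{c1} gives $C(U_1e)\le\|e\|^2$. Write $v=G(\hat u)$ and $c=\E C(\xi^1,\hat\xi)$. Then $\E C(\xi^1)\le v$, and so
\[
\E C(\xi^0)=v-2c+\E C(\xi^1)\le2(v-c).
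\]
Let $G_i$ be the gain of $\frac12(\bar u+u^{\{i\}})$. By~\eqref{loss}, $G_i=\E C(\xi^i,\hat\xi)-\frac14\E C(\xi^i)$. Thus $G_0\ge(v-c)/2$ and $G_1\ge c-v/4$. It follows that $2G_0+G_1\ge3v/4$, so $\max(G_0,G_1)\ge v/4$. \qed

\subsection{Proof of Theorem~\ref{thm:infinite}}\label{sec:inf}

As a function of $y=-\omega^2$, the symbol~\eqref{Q} equals
\[
\phi-\lambda y-\sum_j\frac{\kappa_j\rho_j\,y}{\rho_j^2-y}.
\]
It decreases strictly from $\phi$ to $-\infty$ on $[0,\rho_1^2)$. It decreases strictly from $+\infty$ to $-\infty$ between consecutive poles and on $(\rho_n^2,\infty)$. This gives the interlacing zeros $\nu_i^2$. Hence $Q(\omega)=|H(\mathrm i\omega)|^2$, where
\[
H(s)=\sqrt\lambda\,\frac{\prod_{i=0}^n(s+\nu_i)}{\prod_{j=1}^n(s+\rho_j)},\qquad
\frac1{H(s)}=\sum_{i=0}^n\frac{c_i}{s+\nu_i}.
\]
In~\eqref{infkernels}, the numerator and the denominator of $c_i$ each have exactly $i$ negative factors. Thus $c_i>0$.

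Extend $\xi\in\mathcal H$ by zero to $\R$, and denote Fourier transforms by a tilde. By~\eqref{C2} and Plancherel's theorem,
\[
C(\xi)=\frac1{2\pi}\int_\R Q(\omega)\,|\tilde\xi(\omega)|^2\,d\omega .
\]
The operator $U$ has transfer function $1/H$, so $C(Ue)=\|e\|^2$. The function $H$ is a linear combination of $s$, $1$ and the $(s+\rho_j)^{-1}$. It therefore defines a causal inverse $\mathcal H\to L^2$ of $U$. For $i\ne l$,
\[
C(U_ie,U_le)=\frac{c_ic_l}{2\pi}\int_\R Q(\omega)\,\frac{\omega^2+\nu_i\nu_l}{(\omega^2+\nu_i^2)(\omega^2+\nu_l^2)}\,|\tilde e(\omega)|^2\,d\omega\ge0 .
\]
Expanding $\|e\|^2=C(\sum_iU_ie)$ now gives~\eqref{key}, and Lemma~\ref{lem:reduction} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We construct $n+1$ independent trading opportunities of nearly equal value. They all expire at time $r$, and they must be unwound on widely separated time scales.

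\medskip\noindent\emph{Step 1: The market.} For a large integer $N$, let $\nu_k=N^{2k}$ for $0\le k\le n$, and let
\[
R(y)=\sum_{k=0}^n\frac{2\nu_k}{y+\nu_k^2}.
\]
Between consecutive poles, $R$ has exactly one zero $-\rho_j^2$, and $R'<0$ there. Partial fractions therefore give
\[
\frac1{R(y)}=\lambda y+\text{const}-\sum_{j=1}^n\frac{a_j}{y+\rho_j^2},\qquad\lambda,a_j>0 .
\]
Thus $1/R(\omega^2)$ has the form~\eqref{Q}, with $\kappa_j=a_j/\rho_j^3$ and $\phi=1/R(0)>0$. We use these parameters.

On $H^1(\R)$, let $C_\R(\xi)=\frac1{2\pi}\int Q|\tilde\xi|^2d\omega$. The dual inner product of the functionals $\xi\mapsto\int f\xi$ and $\xi\mapsto\int g\xi$ is
\[
(f,g)=\sum_{k=0}^n\iint f(t)\,g(s)\,e^{-\nu_k|t-s|}\,ds\,dt .
\]

\medskip\noindent\emph{Step 2: The signal shapes.} Let $\epsilon_j=N^{-2j-1}$ for $0\le j\le n$, and let $d_j$ be the uniform probability density on $[-\epsilon_j,0]$. Write $f^*(t)=f(-t)$.

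Take $i\le j$, $f\in\{d_i,d_i^*\}$ and $g\in\{d_j,d_j^*\}$. If $k\le i$, the $k$th term of $(f,g)$ lies in $[e^{-2/N},1]$. If $k>i$, it lies between $0$ and $2/(\nu_k\epsilon_i)\le2/N$. Hence $(f,g)\to1+\min(i,j)$ as $N\to\infty$. Put $d_{-1}=0$ and $f_j=d_j-d_{j-1}$. Then
\begin{equation}\label{gram}
(f_i,f_j),\quad(f_i^*,f_j),\quad(f_i^*,f_j^*)\ \longrightarrow\ \mathbf 1_{\{i=j\}}\qquad(N\to\infty).
\end{equation}

\medskip\noindent\emph{Step 3: The boundaries are negligible.} Fix $N$, and let $\mathcal H_1$ consist of the $\xi\in\mathcal H$ that vanish on $[0,1]$. We claim that for $f\in L^2$ supported in $[-1,1]$,
\begin{equation}\label{dual}
\sup_{\xi\in\mathcal H_1\setminus\{0\}}\frac{\big(\int f(t-r)\xi(t)\,dt\big)^2}{C(\xi)}\longrightarrow(f,f)\qquad(r\to\infty),
\end{equation}
uniformly in $T\in[2r,\infty]$ and $\varrho\ge0$.

By~\eqref{C1}, $C=C_\R$ on functions with compact support in $(1,T)$. Compactly supported functions are dense in $H^1(\R)$, and translating them by $r$ gives the lower bound in~\eqref{dual}.

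For the upper bound, let $\chi$ equal $1$ up to time $r+1$, decrease linearly to $0$ at $2r$, and vanish afterwards. Extend $\chi\xi$ by zero to $\R$. Its derivative differs from $\chi\xi'$ by $\chi'\xi$. Its $j$th distortion differs from $\chi\eta_j$ by
\[
\int_0^te^{-\rho_j(t-s)}\chi'(s)\big(\xi(s)-\eta_j(s)\big)\,ds .
\]
By~\eqref{C2}, these differences have $L^2(\R)$ norm at most $O(1/r)\sqrt{C(\xi)}$, with a constant independent of $T$ and $\varrho$. Hence $C_\R(\chi\xi)\le(1+O(1/r))\,C(\xi)$. As $\chi=1$ on the support of $f(\cdot-r)$, this proves~\eqref{dual}.

Let $v_j,\psi_j\in\mathcal H_1$ represent the functionals $f_j(\cdot-r)$ and $f_j^*(\cdot-r)$ in the inner product $C$. Choose first $N$ and then $r>2$ large. By~\eqref{gram}, \eqref{dual} and polarization,
\begin{equation}\label{gram2}
C(v_i,v_j),\quad C(\psi_i,v_j),\quad C(\psi_i,\psi_j)\ =\ \mathbf 1_{\{i=j\}}+o(1).
\end{equation}
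Here and below, $o(1)$ can be made arbitrarily small by this choice, uniformly in $T\ge2r$, in $\varrho$ and in the strategy.

\medskip\noindent\emph{Step 4: The rank bound.} Let $\sigma_0,\dots,\sigma_n$ be independent fair signs. Let $\mathcal F_t$ be trivial for $t<1$ and generated by the signs for $t\ge1$. Define the signal by
\[
dA_t=2\sum_{j=0}^n\sigma_jf_j(t-r)\,dt .
\]
Centered inventories $\xi$ take values in $\mathcal H_1$. They satisfy $\int\xi\,dA=2C(\xi,\hat\xi)$, where $\hat\xi=\sum_j\sigma_jv_j$ is adapted and centered. By~\eqref{center},
\[
G(\hat u)=\sum_jC(v_j)=n+1+o(1).
\]
Now let $u\in\mathcal A_m$, $\xi=X^u-\E X^u$ and $\xi_j=\E[\sigma_j\xi]$. By~\eqref{center} and Bessel's inequality,
\begin{equation}\label{bessel}
G(\hat u)-G(u)\ge\E C(\xi-\hat\xi)\ge\sum_jC(\xi_j-v_j).
\end{equation}

For $t\ge r$ all forecasts vanish, so $g_t$ in Definition~\ref{def:mem} is deterministic. On $[r,T)$, the process $M-\E M$ thus solves a deterministic homogeneous linear equation in $\R^m$. The restrictions of $\xi_0,\dots,\xi_n$ to $[r,T)$ therefore span a space of dimension at most $m$.

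The functional $C(\psi_i,\cdot)$ depends only on this restriction, because $f_i^*$ is supported in $[0,1]$. So the matrix $\Gamma=(C(\psi_i,\xi_j))_{0\le i,j\le n}$ has rank at most $m$. Restricting $\Gamma-\mathrm{Id}$ to the kernel of $\Gamma$ shows that its squared Frobenius norm is at least $n+1-m$. By~\eqref{gram2} and the triangle inequality,
\[
\sum_jC(\xi_j-v_j)\ge(1-o(1))\sum_{i,j}C(\psi_i,\xi_j-v_j)^2\ge n+1-m-o(1).
\]
Together with~\eqref{bessel}, this gives $G(u)\le m+o(1)$ uniformly over $\mathcal A_m$. Since $G(\hat u)=n+1+o(1)$, the theorem follows. \qed

\end{document}
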